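\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\D}{\mathbb D}
\newcommand{\C}{\mathbb C}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Sclass}{\mathcal S}
\newcommand{\Tset}{\mathcal T}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{On a Poisson-Kernel Proof of Sample Complexity Bounds\\
for Frequency-Domain Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the identification of a transfer function, analytic and bounded
by a known constant on a disk of radius $\rho>1$, from $N$ frequency samples
with bounded noise. Honarpisheh and Sznaier proved that, for equally spaced
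samples, the radius of the consistency set for zero measurements exceeds the
noise level by $O(N^{-2})$. Their proof combines Ruscheweyh's higher-order
Schwarz--Pick inequality with a localized Taylor expansion. We give a simpler
proof of their theorem, with the same constants and for arbitrary sampling
frequencies. It estimates no derivatives: the key step is a sampling
inequality for nonnegative harmonic functions, which follows from Poisson's
formula and the convexity of $1/x$. The same inequality gives their
high-probability diameter bound, with smaller constants, for equally spaced
samples and bounded, circularly symmetric noise that is independent and
identically distributed up to conjugate symmetry.
\end{abstract}

\noindent\emph{Keywords:} Frequency domain identification, bounded noise, set
membership estimation, Poisson kernel, Harnack inequality.

\section{Introduction}

A frequency response experiment measures a system at finitely many
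frequencies, whereas robust control needs an error bound at all of them.
Worst-case identification in $\mathcal H_\infty$ supplies such a bound from
prior information on the stability margin, the gain, and the size of the noise
\citep{HJN}. For algorithms that return a model compatible with this
information and with the data, the error is determined within a factor of two
by one quantity. This is the largest norm of an admissible system whose
samples all lie below the noise level \citep[Chapter~10]{SS}.

Bounds on this quantity were obtained by \citet{CNF} and \citet{CG}. A related
recovery problem, with nodes on a real interval, was studied by
\citet{Osipenko}. Recently, \citet[Theorem~1]{HS} showed that the excess above
the noise level is at most quadratic in the largest gap between frequencies.
They showed by an example that this order is attained, and they proved a
companion bound for random noise. Theirs is the only earlier proof of these
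upper bounds that we know. It starts from Ruscheweyh's inequality for the
higher derivatives of a bounded analytic function \citep[see][]{AR}, and
deduces a second-derivative bound that improves where the response is large.
Following \citet{SGK}, the response is then rotated and expanded at its peak.
The expansion is stopped at the first crossing of the noise level, so that the
improved bound stays valid.

Our argument is modeled on the classical proof of Harnack's inequality, in
which one compares the Poisson kernels of two points and integrates
\citep[Theorem~1.3.1]{Ransford}. Comparing the peak with one neighboring
sample in this way gives an error of first order in the gap. However, pairwise
comparisons do not capture all constraints on the values of a positive
harmonic function; see \citet{BN}. We compare the peak with a weighted average
of both neighbors. The error is then proportional to the distance from a
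circular arc to its chord, which is of second order.

Sections~\ref{sec:notation} and~\ref{sec:problem} set up the problem.
Section~\ref{sec:worst} proves the sampling inequality and derives from it
Theorem~1 of \citet{HS} in full. The only tools from function theory are
Poisson's formula and the maximum modulus principle. We also recall their
example, so that the proof of the tight rate is complete.
Section~\ref{sec:stochastic} uses the same inequality to obtain their
stochastic upper bound (their Theorem~4) under its original hypotheses. We do
not revisit their stochastic lower bound. Section~\ref{sec:conclusion} contains
closing remarks.

\section{Notation}\label{sec:notation}

We write $j$ for the imaginary unit and $\D_\rho=\{z\in\C:|z|<\rho\}$. A
transfer function is a power series $H(z)=\sum_{k\ge0}h_kz^k$ with real
coefficients. It belongs to $\mathcal H_\infty$ if it is analytic on $\D_1$
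and $\norm H_\infty=\sup_{|z|<1}|H(z)|$ is finite. When $H$ is analytic on a
larger disk, $\norm H_\infty=\max_{|z|=1}|H(z)|$. A set
$\mathcal U\subset\mathcal H_\infty$ has diameter and radius
\[
 d(\mathcal U)=\sup_{G,H\in\mathcal U}\norm{G-H}_\infty,\qquad
 r(\mathcal U)=\inf_{C\in\mathcal H_\infty}\sup_{H\in\mathcal U}
 \norm{H-C}_\infty .
\]
The \emph{gaps} of a nonempty finite subset of the unit circle are the lengths
of the arcs into which it cuts the circle. A single point has one gap, of
length $2\pi$.

\section{Problem Formulation}\label{sec:problem}

We work in the setting of \citet{HS}. Fix $\rho>1$, $K>0$, and
$\varepsilon\ge0$. The prior class $\Sclass$ consists of the transfer
functions that are analytic on $\D_\rho$ and satisfy $|H|\le K$ there. An
unknown $H_0\in\Sclass$ is measured at $N\ge1$ distinct points
$z_n=e^{j\theta_n}$:
\begin{equation}\label{eq:data}
 y_n=H_0(z_n)+\eta_n,\qquad |\eta_n|\le\varepsilon,\qquad n=0,\ldots,N-1.
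\end{equation}
Let $\Delta$ be the largest gap of $\{z_n\}$, so that $\Delta=2\pi/N$ on an
equally spaced grid. The systems that could have produced the data form the
consistency set
\[
 \Tset(y)=\{H\in\Sclass:|y_n-H(z_n)|\le\varepsilon\text{ for all }n\}.
\]
An algorithm $\mathcal A$ is called consistent if $\mathcal A(y)\in\Tset(y)$
whenever this set is nonempty. Its global error is
\[
 E(\mathcal A)=\sup_{y:\,\Tset(y)\ne\varnothing}\ \sup_{H\in\Tset(y)}
 \norm{H-\mathcal A(y)}_\infty .
\]
When the noise is random, accuracy is measured as follows.

\begin{definition}
Let $0<\delta<1$. A number $b_N(\delta)$ is a high-probability diameter bound
if, for each $H_0\in\Sclass$, the inequality $d(\Tset(y))\le b_N(\delta)$ holds
with probability at least $1-\delta$.
\end{definition}

\section{Worst-Case Identification Bounds}\label{sec:worst}

We begin with the standard reduction to zero measurements. We then bound
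$r(\Tset(0))$ from above and below, and return to the global error.

\subsection{Consistency sets and identification error}

The following facts are well known \citep[Chapter~10]{SS}.

\begin{lemma}\label{lem:geometry}
We have $r(\Tset(0))=\sup_{H\in\Tset(0)}\norm H_\infty$, and every nonempty
consistency set satisfies $d(\Tset(y))\le2r(\Tset(0))$.
\end{lemma}
\begin{proof}
The set $\Tset(0)$ is symmetric and
$2\norm H_\infty\le\norm{H-C}_\infty+\norm{-H-C}_\infty$, so $C=0$ is an
optimal center. If $G,H\in\Tset(y)$, then $(G-H)/2\in\Tset(0)$, which gives
the second claim.
\end{proof}

\subsection{Upper bound on $r(\Tset(0))$}

For $|z|=1$ and $|\zeta|=\rho$, the denominator of the Poisson kernel is
\begin{equation}\label{eq:affine}
 |\zeta-z|^2=\rho^2+1-2\Re(\overline\zeta z).
\end{equation}
The right-hand side is affine in $z$. Averaging it over two adjacent samples
therefore amounts to moving $z$ from the arc to the chord. This observation
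gives the following lemma.

\begin{lemma}\label{lem:sampling}
Let $u\ge0$ be harmonic on $\D_\rho$, and let $Z$ be a nonempty finite subset
of the unit circle with gaps at most $\ell$. Then
\begin{equation}\label{eq:sampling}
 \max_{|z|=1}u(z)\le(1+2\gamma_\ell)\max_Zu,\qquad
 \gamma_\ell=\frac{\rho\,\ell^2}{8(\rho-1)^2}.
\end{equation}
\end{lemma}
\begin{proof}
By working with a smaller radius and letting it increase to $\rho$, we may
assume that $u$ is harmonic near the closed disk. Poisson's formula then reads
\begin{equation}\label{eq:poisson}
 u(z)=\frac{\rho^2-1}{2\pi\rho}\int_{|\zeta|=\rho}
 \frac{u(\zeta)}{|\zeta-z|^2}\,|d\zeta|,\qquad |z|=1.
\end{equation}
Let $z$ lie on the arc between adjacent points $a,b\in Z$, of length
$2h\le\ell$. Some point $w=ta+(1-t)b$, $0\le t\le1$, of the chord satisfies
\[
 |z-w|\le1-\cos h\le\ell^2/8.
\]
(Take the orthogonal projection of $z$ if $h\le\pi/2$, and the midpoint of the
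chord otherwise.) By \eqref{eq:affine} and $|\zeta-z|\ge\rho-1$,
\[
 t|\zeta-a|^2+(1-t)|\zeta-b|^2
 =|\zeta-z|^2+2\Re\bigl(\overline\zeta(z-w)\bigr)
 \le(1+2\gamma_\ell)|\zeta-z|^2 .
\]
Since $1/x$ is decreasing and convex for $x>0$,
\[
 \frac1{|\zeta-z|^2}\le(1+2\gamma_\ell)
 \left(\frac t{|\zeta-a|^2}+\frac{1-t}{|\zeta-b|^2}\right).
\]
Inserting this in \eqref{eq:poisson} gives
$u(z)\le(1+2\gamma_\ell)\bigl(tu(a)+(1-t)u(b)\bigr)$.
\end{proof}

The Cayley transform is the classical way to turn a bounded analytic function
into one with positive real part. Applying Lemma~\ref{lem:sampling} to this
real part proves the main case of the theorem.

\begin{theorem}[{\citealp[Theorem~1]{HS}}]\label{thm:upper}
In the setting of Section~\ref{sec:problem}, $r(\Tset(0))\le U_\Delta$, where
\begin{equation}\label{eq:UDelta}
 U_\Delta=\begin{cases}
 K,&\varepsilon\ge K,\\[3pt]
 \min\left\{K,\ \varepsilon+
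 \dfrac{\rho\Delta^2(K^2-\varepsilon^2)}{8K(\rho-1)^2}\right\},
 &0<\varepsilon<K,\\[9pt]
 K\left(\dfrac{2\rho}{1+\rho^2}\right)^N,&\varepsilon=0.
 \end{cases}
\end{equation}
If the samples are equally spaced, then $r(\Tset(0))\le U_N$, where
\begin{equation}\label{eq:UN}
 U_N=\begin{cases}
 K,&\varepsilon\ge K,\\[3pt]
 \min\left\{K,\ \varepsilon+
 \dfrac{\pi^2\rho(K^2-\varepsilon^2)}{2K(\rho-1)^2N^2}\right\},
 &0<\varepsilon<K,\\[9pt]
 \dfrac{2K\rho^N}{1+\rho^{2N}},&\varepsilon=0.
 \end{cases}
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:geometry}, it suffices to bound $R=\norm H_\infty$ for
$H\in\Tset(0)$.

\emph{Case 1: $\varepsilon\ge K$.} The prior gives $R\le K$.

\emph{Case 2: $0<\varepsilon<K$.} We may assume $R>\varepsilon$. Since
$|H(z_0)|<K$, the maximum modulus principle gives $|H|<K$ on $\D_\rho$, and
hence $R<K$. Choose $|c|=|z_*|=1$ so that $f=cH$ has $f(z_*)=R$. The harmonic
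function
\[
 u=\Re\frac{K+f}{K-f}=\frac{K^2-|f|^2}{|K-f|^2}
\]
is positive on $\D_\rho$. At the samples $|f|\le\varepsilon$, so
$u\le(K+\varepsilon)/(K-\varepsilon)$ there. Lemma~\ref{lem:sampling} gives
\[
 \frac{K+R}{K-R}=u(z_*)\le(1+2\gamma_\Delta)\,
 \frac{K+\varepsilon}{K-\varepsilon}.
\]
Clearing denominators, we obtain
\begin{equation}\label{eq:cleared}
 K(R-\varepsilon)\le\gamma_\Delta(K+\varepsilon)(K-R)
 \le\gamma_\Delta(K^2-\varepsilon^2).
\end{equation}
This proves \eqref{eq:UDelta}, and $\Delta=2\pi/N$ gives \eqref{eq:UN}.

\emph{Case 3: $\varepsilon=0$.} For $\lambda>1$ and $|a|=1$, the Blaschke
factor $b_{\lambda,a}(z)=\lambda(z-a)/(\lambda^2-\overline az)$ has modulus
one on $|z|=\lambda$. On $|z|=1$, where $|z-a|\le2$, it satisfies
\begin{equation}\label{eq:factor}
 |b_{\lambda,a}(z)|
 =\frac{\lambda|z-a|}{\sqrt{(\lambda^2-1)^2+\lambda^2|z-a|^2}}
 \le\frac{2\lambda}{1+\lambda^2}.
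\end{equation}
Take $B(z)=\prod_nb_{\rho,z_n}(z)$ for a general grid, and
$B(z)=b_{\rho^N,z_0^N}(z^N)$ for an equally spaced one. Either function is
analytic on $|z|\le\rho$, has modulus one on $|z|=\rho$, and vanishes exactly
at the samples, to first order. Thus $H/B$ is analytic on $\D_\rho$, and the
maximum modulus principle gives $|H|\le K|B|$. Both bounds now follow from
\eqref{eq:factor}.
\end{proof}

\begin{remark}
In \citet{HS}, the factor $K^2-\varepsilon^2$ comes from Ruscheweyh's
inequality together with the first-crossing argument. Here it appears when the
denominators are cleared. Solving the first inequality in \eqref{eq:cleared}
for $R$ gives slightly more:
\[
 r(\Tset(0))\le\varepsilon+
 \frac{\gamma_\Delta(K^2-\varepsilon^2)}{K+\gamma_\Delta(K+\varepsilon)}
 <U_\Delta,\qquad 0<\varepsilon<K.
\]
Case~3 is the classical Blaschke argument, also used by \citet{CNF} and
\citet{HS}. Starting from a single factor in the variable $z^N$ saves
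evaluating the product.
\end{remark}

\subsection{Lower bound on $r(\Tset(0))$}

For completeness, we verify that the quadratic rate is attained. The examples
are those of \citet{HS}, and nothing in this subsection is new.

\begin{theorem}[{\citealp[Theorem~2]{HS}}]\label{thm:lower}
Let $N\ge2$ and $\theta_n=(2n+1)\pi/N$. Then $r(\Tset(0))\ge L_N$, where
$L_N=U_N$ if $\varepsilon=0$ or $\varepsilon\ge K$, and otherwise
\[
 L_N=\frac{\varepsilon}{\sqrt{1-4A\sin^2\frac{\pi}{2N}}}
 =\varepsilon+\frac{\pi^2\varepsilon A}{2N^2}+O(N^{-4}),\qquad
 A=\frac{\varepsilon\rho(K-\varepsilon)}{[K+\varepsilon(\rho-1)]^2}.
\]
\end{theorem}
\begin{proof}
We exhibit $H\in\Tset(0)$ with $H(1)=L_N$. For $\varepsilon\ge K$ take $H=K$,
and for $\varepsilon=0$ take $H(z)=K\,b_{\rho^N,-1}(z^N)$. Otherwise let
$p(z)=\rho\varepsilon+(K-\varepsilon)z$. Then $|p|\le\rho K$ on $\D_\rho$ and
$|p(e^{j\theta})|^2=p(1)^2\bigl(1-4A\sin^2(\theta/2)\bigr)$. The largest
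sampled modulus is therefore $\mu=|p(e^{j\pi/N})|$, and
$\mu\ge\Re\,p(e^{j\pi/N})\ge\rho\varepsilon$. Hence $H=\varepsilon p/\mu$ lies
in $\Tset(0)$ and has $H(1)=L_N$. The expansion follows from
$(1-x)^{-1/2}=1+x/2+O(x^2)$.
\end{proof}

\subsection{Global identification error}

Together, the two theorems give the tight rate for the radius and the error
bounds of \citet[Corollary~1]{HS}.

\begin{corollary}
On the grid of Theorem~\ref{thm:lower}, $L_N\le E(\mathcal A)\le2U_N$ for each
consistent algorithm $\mathcal A$. On this grid, with $\rho$ and
$0<\varepsilon<K$ fixed, $r(\Tset(0))-\varepsilon=\Theta(N^{-2})$.
\end{corollary}
\begin{proof}
The data $y=0$ show that $E(\mathcal A)\ge r(\Tset(0))$. Consistency and
Lemma~\ref{lem:geometry} give $E(\mathcal A)\le2r(\Tset(0))$. Now apply
Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\section{Stochastic Identification Bounds}\label{sec:stochastic}

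Lemma~\ref{lem:sampling} needs only one-sided information at the samples, and
it allows an irregular set $Z$. Both features are useful when the noise is
random. In this section $\varepsilon>0$.

\begin{assumption}\label{ass:noise}
The set $\{z_n\}$ is invariant under conjugation, and
$\eta_k=\overline{\eta_n}$ whenever $z_k=\overline{z_n}$. The variables
$\eta_n$ with $\theta_n\in[0,\pi]$ are independent, with
$|\eta_n|\le\varepsilon$ almost surely. Those with $\theta_n\in(0,\pi)$ have a
common rotation-invariant law.
\end{assumption}

For this common law, let $q(s)=\Pr\{|\eta_n|\ge\varepsilon-s\}$. A noise value
within $s$ of the boundary restricts the error at that sample to at most $s$
in the opposite direction. With high probability, every direction is nearly
matched by such noise values on a set of samples with small gaps. We apply
Lemma~\ref{lem:sampling} on that set.

\begin{theorem}\label{thm:stochastic}
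Suppose that Assumption~\ref{ass:noise} holds and the samples are equally
spaced. Let $0<\delta<1$ and $\Lambda=\ln(32N/\delta)$. Let
$s\in[0,\varepsilon)$ satisfy $q(s)>0$ and $N\ge2T$, where
$T=3+32\Lambda/q(s)$. Then $b_N(\delta)=\min\{2U_N,2W_N(s)\}$ is a
high-probability diameter bound, where
\begin{equation}\label{eq:W}
 W_N(s)=\frac54\,s+\frac{20\pi^2K\rho}{(\rho-1)^2}\,\frac{T^2}{N^2}.
\end{equation}
For all sufficiently large $N$, with the other parameters fixed, the following
choices are admissible.
\begin{enumerate}
\item[(a)] If $q(0)>0$, then $s=0$ gives
$b_N(\delta)=O(N^{-2}\ln^2(N/\delta))$.
\item[(b)] If $q(s)\ge c_\beta(s/\varepsilon)^\beta$ on $(0,\varepsilon]$ for
some $\beta>0$ and $c_\beta\in(0,1]$, then
$s=\varepsilon(\Lambda/(c_\beta N))^{2/(1+2\beta)}$ gives
$b_N(\delta)=O\bigl((N^{-1}\ln(N/\delta))^{2/(1+2\beta)}\bigr)$.
\end{enumerate}
\end{theorem}
\begin{proof}
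See Appendix~\ref{app:stochastic}.
\end{proof}

\begin{remark}
Theorem~4 of \citet{HS} has $\sqrt2$ and $32$ in place of $5/4$ and $20$ in
\eqref{eq:W}, so it follows from Theorem~\ref{thm:stochastic}. We keep two of
their ideas: the projection onto the direction of the noise, and the union
bound over blocks and phase arcs, which they adapted from \citet{RS}. Their
proof goes on to expand the real and imaginary parts of the error separately,
and selects a one-sided phase arc according to the sign of a derivative. We
need neither step. The phase mismatch costs at most one fifth of the unknown
norm and is absorbed, as in the usual net argument for operator norms
\citep[Lemma~4.4.1]{Vershynin}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The quadratic sampling terms in the worst-case and stochastic upper bounds of
\citet{HS} both follow from one inequality for nonnegative harmonic functions.
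In the worst case it is applied to the real part of a Cayley transform of the
system. In the stochastic case it is applied to a shifted real part of the
error. In both, the exponent two reflects the fact that an arc of length
$\ell$ on the unit circle stays within $\ell^2/8$ of its chord.

\appendix
\section{Proof of Theorem~\ref{thm:stochastic}}\label{app:stochastic}

\begin{proof}
Split the unit circle into $32$ arcs $J$ of length $\pi/16<1/5$. Write
$\omega_n=\eta_n/|\eta_n|$ when $\eta_n\ne0$, and set
\[
 Z_J=\{z_n:|\eta_n|\ge\varepsilon-s,\ \omega_n\in J\}.
\]
Let $m=\lfloor2T\rfloor\le N$. A block of $m$ cyclically consecutive samples
contains at least $(m-2)/2\ge32\Lambda/q(s)$ nonreal points of which no two
are conjugate. These points belong to $Z_J$ independently, each with
probability $q(s)/32$. The block thus misses $Z_J$ with probability at most
$e^{-\Lambda}=\delta/(32N)$. There are $N$ blocks and $32$ arcs. Hence, with
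probability at least $1-\delta$, every $Z_J$ meets every block, and so has gaps
at most $2\pi m/N\le\ell:=4\pi T/N$. We work on this event.

Let $H\in\Tset(y)$, $G=H_0-H$, and $M=\norm G_\infty$. Choose
$|z_*|=|\omega|=1$ with $G(z_*)=M\omega$, and let $J$ be the arc containing
$\omega$. Consistency means that $|\eta_n+G(z_n)|\le\varepsilon$. For
$z_n\in Z_J$, this gives
$\Re(\overline{\omega_n}G(z_n))\le\varepsilon-|\eta_n|\le s$. Since
$|\omega-\omega_n|\le1/5$, it follows that
\[
 \Re(\overline\omega G(z_n))\le s+M/5,\qquad z_n\in Z_J.
\]
The harmonic function $u=2K+\Re(\overline\omega G)$ satisfies $0\le u\le4K$ on
$\D_\rho$. By Lemma~\ref{lem:sampling},
\[
 2K+M=u(z_*)\le\max_{Z_J}u+8K\gamma_\ell\le2K+s+M/5+8K\gamma_\ell .
\]
Therefore $M\le\frac54s+10K\gamma_\ell=W_N(s)$. This holds for all
$H\in\Tset(y)$, so $d(\Tset(y))\le2W_N(s)$. Lemma~\ref{lem:geometry} and
Theorem~\ref{thm:upper} also give $d(\Tset(y))\le2U_N$.

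In (a), $T=O(\Lambda)$, so $N\ge2T$ for large $N$ and
$W_N(0)=O(\Lambda^2/N^2)$. In (b), put
$x=(\Lambda/(c_\beta N))^{1/(1+2\beta)}$, which tends to zero. For large $N$
we have $s=\varepsilon x^2<\varepsilon$ and $q(s)\ge c_\beta x^{2\beta}$. Since
$\Lambda>3$, we get $T/N\le33\Lambda/(Nq(s))\le33x$. Thus $N\ge2T$ for large
$N$, and $W_N(s)=O(x^2)$.
\end{proof}

\end{document}
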